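# Exact Minimax Tests under Replacement Contamination for Hypotheses with Monotone Hazard Ratios

Claude

*Autonomous unpublished manuscript*

**Summary.** An adversary inspects $n$ independent, identically distributed observations and replaces up to $k<n/2$ of them. For any two simple hypotheses on a Polish space, we show that minimax tests can be taken to be monotone functions of the trimmed, ordered log-likelihood ratios. If the hypotheses are mutually absolutely continuous and have monotone hazard ratios, as normal shifts do, we find the minimax statistic in closed form for every $n$ and $k$. It adds up the log-likelihood ratios after censoring each at levels that depend on its rank. Exact minimax confidence limits for normal, logistic and Laplace location follow.

## 1. Introduction

Huber's robust Neyman-Pearson lemma [7, 8] is one of the few exact finite sample results of robust statistics. It assumes independent observations, each with a law in a neighborhood

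$$\{P' \mid P'(A)\le(1-\varepsilon)P(A)+\varepsilon+\delta\ \ \forall A\},$$

and says that the minimax test censors the log-likelihood ratios at two fixed levels before adding them. Much current work uses instead the *replacement contamination* of Donoho and Huber [6], also called strong or adversarial contamination. A clean sample $x\in Y^n$ is drawn from $P^n$, and someone who has seen all of it changes up to $k$ entries. With $d$ the Hamming distance, the neighborhood is

$$\mathbf Q=\{\text{law of } y \mid x\sim P^n,\ d(x,y)\le k\},$$

and the associated set function is

$$w(A)=P^n(A^k),\qquad A^k=\{x\mid d(x,y)\le k\text{ for some }y\in A\}.$$

Here $Y$ is Polish and $A\subset Y^n$ is Borel, so that $A^k$ is analytic.

The theorem of Huber and Strassen [9] supplies least favorable pairs for 2-alternating capacities. These are the set functions which are

(a) equal to 0 on the empty set and to 1 on the whole space,
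(b) monotone,
(c) continuous along increasing sequences,
(d) continuous along decreasing sequences of closed sets,
(e) submodular: $w(A\cup B)+w(A\cap B)\le w(A)+w(B)$.

Buja [4] extended the theorem to *pseudo-capacities*, for which (d) is replaced by continuity along decreasing Borel sequences with non-empty limit. He did so by giving $Y$ a compact metrizable topology with the same Borel sets.

In general our $w$ belongs to neither class. Let $P$ be non-atomic and $1\le k<n$, and take non-empty sets $B_l\downarrow\emptyset$, which can be chosen closed if $Y$ is not compact. The sets $\{y\}\cup(B_l\times Y^{n-1})$ have $w=1$, but their limit has $w=0$. However, the definition of $w$ involves no topology, and Buja's device still yields a least favorable pair.

Existence alone does not tell us which test to use. The contaminated observations are dependent, so the problem does not reduce to a single observation. Buja closed his note by asking for results in the manner of Huber's explicit, topology-free solutions. Our aim is an explicit solution for replacement contamination.

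In Sect. 2 we show, for arbitrary hypotheses, that it suffices to use monotone functions of the ordered log-likelihood ratios $z_1\le\dots\le z_m$ which remain after trimming. Sect. 3 contains the main result. For mutually absolutely continuous hypotheses satisfying a monotone hazard ratio condition (M), one explicit statistic

$$T=\psi_1(z_1)+\dots+\psi_m(z_m)$$

gives minimax tests for all levels and all prior weights. Condition (M) holds whenever the log-likelihood ratio has a log-concave density. In Sect. 4 we combine replacement with Huber's neighborhoods and with special capacities, and we derive minimax confidence limits for symmetric log-concave location families satisfying (M).

The closest earlier work is that of Mo, Hespanha and Sinopoli [11]. They describe optimal tests through two sets which remain to be determined, construct them when $n=2k+1$, and propose a heuristic, asymptotically optimal test for larger $n$. For Gaussian data with diagonal covariance, Delgosha, Hassani and Pedarsani [5] obtain asymptotically optimal rules from trimmed sums. Asymptotic games of this kind are studied in [1], and the sample complexity is treated up to constants in [16]. Pydi and Jog [13] relate adversarial perturbations to 2-alternating capacities. We know of no earlier exact solution for general $n$ and $k$, even for two normal distributions.

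## 2. The Reduction to Trimmed Samples

Let $P_0,P_1$ be probability measures on $Y$. Under hypothesis $j$ we allow $k_j$ replacements, and we write $\mathbf Q_j$ and $w_j$ accordingly. Put

$$r=k_0+k_1,\qquad m=n-r,$$

and assume $1\le r<n$. (For $r\ge n$ the two neighborhoods meet.) We write $Q(\varphi)$ for $\int\varphi\,dQ$. For $t>0$, the *$t$-risk* of a test $\varphi:Y^n\to[0,1]$ is

$$t\sup_{Q\in\mathbf Q_0}Q(\varphi)+\sup_{Q\in\mathbf Q_1}Q(1-\varphi),$$

and $V(t)$ is its infimum over all Borel tests.

A pair $Q_j\in\mathbf Q_j$ is *least favorable with ratio* $\pi$ if $\pi:Y^n\to[0,\infty]$ is a version of $dQ_1/dQ_0$ and

$$Q_0(\pi>t)=w_0(\pi>t),\qquad Q_1(\pi\le t)=w_1(\pi\le t)\qquad\forall t\ge0.\tag{1}$$

The Neyman-Pearson tests based on $\pi$ then have their largest errors at $Q_0$ and $Q_1$. Hence they are maximin at every level, and

$$V(t)=\min_A\,[tQ_0(A)+Q_1(A^c)]=\min_A\,[tw_0(A)+w_1(A^c)].\tag{2}$$

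**Lemma 1.** *A least favorable pair exists. If, for each $t>0$, the set $A_t$ minimizes $tw_0(A)+w_1(A^c)$, then its ratio can be taken to be*

$$\pi(y)=\sup\{t\in D\mid y\in A_t\}\qquad(\sup\emptyset=0)$$

*for a suitable countable dense set $D\subset(0,\infty)$.*

*Proof.* Following [4], give $Y$ a compact metrizable topology with the same Borel sets, and give $Y^n$ the product topology. The relation $d(x,y)\le k$ is closed. Properties (a)–(c) are clear, and (e) follows from $(A\cup B)^k=A^k\cup B^k$ and $(A\cap B)^k\subset A^k\cap B^k$. Hamming balls are compact, so a ball which meets each member of a decreasing sequence of closed sets meets their intersection. This gives (d). By Strassen's theorem ([15], Theorem 11), $\mathbf Q_j=\{Q\mid Q\le w_j\}$. The Huber-Strassen theorem ([9], Theorem 4.1) now provides $Q_0,Q_1$ and a ratio $\pi'$ satisfying (1).

By (2), we have $Q_0(A_t)=w_0(A_t)$ and $Q_1(A_t^c)=w_1(A_t^c)$, and $A_t$ minimizes $tQ_0(A)+Q_1(A^c)$. Choose $D$ to avoid the atoms of $\pi'$ under $Q_0+Q_1$. Then $A_t=\{\pi'>t\}$ almost everywhere for $t\in D$, so $\pi=\pi'$ almost everywhere.

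The class of sets on which $Q_j=w_j$ is closed under finite unions and intersections by (e), under increasing limits by (c), and under decreasing limits by (b). Since $\{\pi>t\}$ is the union of the $A_{t'}$ with $t<t'\in D$, (1) holds for $\pi$. □

Fix a Borel version $s:Y\to[-\infty,\infty]$ of $\log dP_1/dP_0$. For $y\in Y^n$, order the values $s(y_1),\dots,s(y_n)$ and discard the $k_1$ smallest and the $k_0$ largest. What remains is a point $z(y)$ of

$$W=\{z\in[-\infty,\infty]^m\mid z_1\le\dots\le z_m\}.$$

Monotonicity of functions and sets always refers to the coordinatewise order. Define two laws on $W$:

- $\mu_0$ is the law of the $m$ *largest* values of $s$ in a clean sample from $P_0^n$;
- $\mu_1$ is the law of the $m$ *smallest* values of $s$ in a clean sample from $P_1^n$.

For every increasing Borel set $S\subset W$,

$$w_0(z\in S)=\mu_0(S),\qquad w_1(z\notin S)=\mu_1(S^c).\tag{3}$$

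Indeed, after $k_0$ replacements, $z_i(y)$ is at most the clean value of rank $r+i$. Equality holds for all $i$ if the $k_0$ observations with the smallest $s$ are replaced by copies of one with the largest $s$. The second identity is symmetric.

**Proposition 1.** *For arbitrary $P_0,P_1$ and every $t>0$,*

$$V(t)=\min\{t\mu_0(S)+\mu_1(S^c)\mid S\subset W\text{ increasing and Borel}\},$$

*and there is a least favorable pair whose ratio is a non-decreasing function of $z(y)$.*

*Proof.* We use compression in one coordinate at a time, as in discrete isoperimetry (see [3]). Call a pair of Borel functions $\varphi_0,\varphi_1$ of $n$ variables, with values in $[0,1]$, *compatible* if

$$\varphi_0(u)\ge\varphi_1(v)\quad\text{whenever }d(u,v)\le r.$$

Its two *errors* are the expectation of $\varphi_0$ under clean sampling from hypothesis 0, and that of $1-\varphi_1$ under clean sampling from hypothesis 1.

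Let $A$ minimize $tw_0(A)+w_1(A^c)$. Let $\varphi_0$ be the indicator of a Borel superset of $A^{k_0}$ with the same $P_0^n$-measure. Let $1-\varphi_1$ be the indicator of a Borel superset of $(A^c)^{k_1}$ with the same $P_1^n$-measure. If $d(u,v)\le r$, some $y$ lies within $k_0$ of $u$ and within $k_1$ of $v$, and then $\varphi_0(u)\ge1_A(y)\ge\varphi_1(v)$. So the pair is compatible, with errors $w_0(A)$ and $w_1(A^c)$.

*Change of sample space.* Suppose a Borel map $K(\cdot,U)$, with $U$ an independent uniform variable, carries a new pair of hypotheses into the old pair. Then the functions

$$u\mapsto \mathrm E\,\varphi_j\big(K(u_1,U_1),\dots,K(u_n,U_n)\big),\qquad j=0,1,$$

are compatible on the new space and have the same errors.

Put $M=(P_0+P_1)/2$, and let $H$ be the quantile function of $s$ under $M$. On $[0,1]$ consider the densities

$$q_0=2/(1+e^H),\qquad q_1=2-q_0.$$

The first is non-increasing and the second non-decreasing. Applying $H$, and then drawing from the conditional distribution of $M$ given $s$, carries $q_j$ into $P_j$. We may therefore move the compatible pair to $[0,1]^n$.

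*Compression.* Replace each section $\varphi_j(\cdot,u')$, $u'\in[0,1]^{n-1}$, by its non-decreasing rearrangement, defined at 0 and 1 by limits. The resulting functions are Borel. Compatibility means that

$$\varphi_0(\cdot,u')\ge\varphi_1(\cdot,v')\ \text{ if }d(u',v')=r,\qquad \inf\varphi_0(\cdot,u')\ge\sup\varphi_1(\cdot,v')\ \text{ if }d(u',v')<r,$$

and rearrangement preserves both relations. Neither error increases, by the Hardy-Littlewood inequality and the monotonicity of $q_0$ and $q_1$. Now treat the other coordinates in turn. Rearrangement preserves the pointwise order of sections, so monotonicity gained in one coordinate is not lost later. We end with non-decreasing functions.

*Trimming.* The map $K(x,U)=M(s<x)+U\,M(s=x)$ carries the law of $s$ under $P_j$ into $q_j$, and it is non-decreasing in $x$. Use it to move the pair to $[-\infty,\infty]^n$, and then average over permutations of the coordinates. The pair is now compatible, symmetric and non-decreasing. Put $\varphi(z)=\varphi_1(z_1,\dots,z_m,\infty,\dots,\infty)$. For $x_1\le\dots\le x_n$, compatibility and monotonicity give, respectively,

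$$\varphi_0(x)\ge\varphi(x_{r+1},\dots,x_n),\qquad\varphi_1(x)\le\varphi(x_1,\dots,x_m).$$

Hence $t\mu_0(\varphi)+\mu_1(1-\varphi)\le V(t)$.

The left side is the average of $t\mu_0(S)+\mu_1(S^c)$ over the sets $S=\{\varphi>u\}$, $0\le u<1$. By (2) and (3), no increasing set gives less than $V(t)$. So some increasing set $S_t$ attains $V(t)$. Finally, apply Lemma 1 to $A_t=\{y\mid z(y)\in S_t\}$. □

## 3. The Main Argument

The likelihood ratio of $\mu_1$ to $\mu_0$ is in general not monotone, so the Neyman-Pearson lemma does not solve the problem in Proposition 1. We now solve it under one condition on the hypotheses.

Let $P_0\ne P_1$ be mutually absolutely continuous. Let $x_-<0<x_+$ be the essential infimum and supremum of $s$, put $J=(x_-,x_+)$, and take $s$ to have real values in the closure of $J$. On $J$ define

$$F_j(x)=P_j(s\le x),\qquad G_j=1-F_j,\qquad \rho(x)=e^x\frac{G_0(x)}{G_1(x)},\qquad\sigma(x)=e^{-x}\frac{F_1(x)}{F_0(x)}.$$

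Our condition is the following.

**(M)** *On $J$, the law of $s$ has a Lebesgue density, $\rho$ is non-decreasing, and $\sigma$ is non-increasing. Atoms at $x_-$ and $x_+$ are allowed.*

Denote the two densities by $p_0$ and $p_1=e^xp_0$, the hazard rates by $h_j=p_j/G_j$, and the reversed hazard rates by $\bar h_j=p_j/F_j$. Then

$$h_1=\rho h_0,\qquad\bar h_0=\sigma\bar h_1,$$

so (M) asks for monotone hazard ratios.

If $s$ has a log-concave density under $P_0$, then (M) holds. Indeed,

$$1/\rho(x)=\mathrm E_0(e^{s-x}\mid s>x),\qquad\sigma(x)=\mathrm E_0(e^{s-x}\mid s\le x),$$

and both conditional laws of $s-x$ decrease stochastically in $x$. This covers normal shifts in any dimension, and more generally any two members of a natural exponential family with log-concave densities. Further examples appear in Sect. 4.

Define

$$\xi_i=(n-i)h_1-(m-i)h_0,\qquad\eta_i=(r+i-1)\bar h_0-(i-1)\bar h_1,$$

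and, for $i=1,\dots,m$,

$$J_i=\Big\{x\in J\ \Big|\ \rho(x)<\frac{m+1-i}{n+1-i},\ \ \sigma(x)<\frac{i}{r+i}\Big\},$$

$$\psi_i(x)=\int_0^x1_{J_i}\,\big(1-\xi_i^+-\eta_i^+\big)^+,\qquad T(z)=\sum_{i=1}^m\psi_i(z_i).\tag{4}$$

We also write $T$ for the statistic $T(z(y))$.

**Theorem.** *Let $P_0\neq P_1$ be mutually absolutely continuous and satisfy* (M)*, and let $1\le k_0+k_1<n$.*

(i) *For every $t>0$,*

$$V(t)=\min_{-\infty\le c\le\infty}\,[\,t\mu_0(T\ge c)+\mu_1(T<c)\,].$$

*For a minimizing $c$, the test which rejects when $T\ge c$ has the smallest $t$-risk of all tests.*

(ii) *There is a least favorable pair whose ratio is a non-decreasing function of $T$. In particular, at every level some mixture of two tests of the form $T\ge c$ or $T>c$ is maximin.*

The proof replaces $\mu_0,\mu_1$ by two laws with censored hazard rates. Their log-likelihood ratio is $T$ minus a non-decreasing remainder. We then show that the remainder can affect the critical value, but not the shape of the best critical region.

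We begin by removing the atoms. Spread an atom at $x_+$ uniformly over $(x_+,x_++1)$, and an atom at $x_-$ over $(x_--1,x_-)$. Let $I\supset J$ be the resulting open interval. From now on $p_j,F_j,G_j,h_j,\bar h_j,\xi_i,\eta_i,\mu_j$ refer to the spread laws. Nothing changes on $J$. The laws of $T$ do not change either, since each $\psi_i$ is constant on both sides of $J$.

The likelihood ratio $\ell$ of the spread laws is continuous, with $(\log\ell)'=1_J$. The functions $\rho=\ell G_0/G_1$ and $\sigma=F_1/(\ell F_0)$ are continuous on $I$ and at most 1. We have $\rho=1$ to the right of $J$ and $\sigma=1$ to the left of $J$. Both $\mu_j$ live on

$$W^\circ=\{z\in I^m\mid z_1<\dots<z_m\}.$$

With the conventions $\sup\emptyset=\inf I$ and $\inf\emptyset=\sup I$, put

$$b_i=\sup\Big\{x\in I\ \Big|\ \rho(x)<\frac{m+1-i}{n+1-i}\Big\},\qquad 1\le i\le m+1,$$

$$a_i=\inf\Big\{x\in I\ \Big|\ \sigma(x)<\frac i{r+i}\Big\},\qquad 0\le i\le m.$$

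Both sequences are non-increasing in $i$. Also $a_i\ge x_-$, $b_i\le x_+$, $a_0=\sup I$ and $b_{m+1}=\inf I$. By (M), $J_i$ is the interval $(a_i,b_i)$, which may be empty, and

$$\begin{aligned}&\xi_{i-1}\ge0\ \text{ for }x>b_i,&&\xi_{i-1}\le0\ \text{ for }x<b_i,\ x\in J,\\&\eta_{i+1}\ge0\ \text{ for }x<a_i,&&\eta_{i+1}\le0\ \text{ for }x>a_i,\ x\in J.\end{aligned}\tag{5}$$

Thus $\psi_i$ has slope 1 on $(a_{i-1},b_{i+1})$ and slope 0 outside $(a_i,b_i)$. It is a censoring function with modified corners, whose window moves downward as the rank increases.

Differentiating $\log\rho$ and $\log\sigma$, we also obtain from (M)

$$\xi_i-\xi_{i-1}=h_0-h_1\le1,\qquad\eta_i-\eta_{i+1}=\bar h_1-\bar h_0\le1\qquad\text{a.e. on }J.\tag{6}$$

Finally, let $\kappa_i(x)=(x\vee a_i)\wedge b_i$ if $a_i<b_i$, and $\kappa_i=0$ otherwise. Put $\kappa(z)=(\kappa_1(z_1),\dots,\kappa_m(z_m))$. Then $T$ is a function of $\kappa$.

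**Lemma 2.** *There are probability measures $\nu_0,\nu_1$ on $W^\circ$ with the following properties.*

(i) *For bounded non-decreasing Borel $\varphi$, we have $\nu_0(\varphi)\le\mu_0(\varphi)$ and $\nu_1(\varphi)\ge\mu_1(\varphi)$. The law of $\kappa$ is the same under $\nu_j$ as under $\mu_j$.*

(ii) *The Lebesgue density of $\nu_0$ has the form $f(z)=1_{W^\circ}(z)\prod_if_i(z_i)$.*

(iii) *$d\nu_1/d\nu_0=e^{T-R}$ with $R(z)=\sum_iR_i(z_i)$. Each $R_i$ is non-decreasing and locally absolutely continuous, and $R_i'=0$ a.e. outside $(b_{i+1},a_{i-1})$.*

*Proof.* Let $E_1,\dots,E_m$ be independent standard exponential variables. By the usual representation of order statistics, we generate $z\sim\mu_1$ by setting $z_0=\inf I$ and letting $z_i$ be the first point at which

$$\int_{z_{i-1}}^{z_i}(n+1-i)h_1=E_i.$$

Generate $z'$ from the same $E_i$, with $(n+1-i)h_1$ replaced by

$$\gamma_i=\begin{cases}(n+1-i)h_1,&x\le b_i,\\(m+1-i)h_0,&x>b_i,\end{cases}$$

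and let $\nu_1$ be the law of $z'$.

By (5) and $\rho\le1$, we have $h_1\le\gamma_i\le(n+1-i)h_1$ for $i\le m$. The lower bound shows that $z'_i\in I$, because $\int h_1$ diverges at $\sup I$. The upper bound gives $z'\ge z$ by induction. If $z_i\le b_i$, then $z_l\le b_l$ for all $l\le i$, so the two constructions agree through step $i$. Hence for each $i$ either $z_i=z_i'$ or both exceed $b_i$, and $\kappa(z)=\kappa(z')$. This proves (i) for $\nu_1$.

With $\gamma_{m+1}=0$, the density of $\nu_1$ on $W^\circ$ is

$$\prod_i\gamma_i(z_i)\exp\Big(-\int_{\inf I}^{z_i}(\gamma_i-\gamma_{i+1})\Big)=\prod_ip_1(z_i)\,e^{u_i(z_i)}.$$

To define $u_i$ factor by factor, we read $\gamma_i/p_1$ as $(n+1-i)/G_1$ up to $b_i$, and as $(m+1-i)/(\ell G_0)$ beyond it. If $b_i\in I$, these expressions agree at $b_i$, by continuity of $\rho$. So $u_i$ is locally absolutely continuous.

The construction of $\nu_0$ is the mirror image. Under $\mu_0$, the points $z_m,\dots,z_1$ are generated downward from $\sup I$, with reversed hazard rates $(r+i)\bar h_0$. We replace these by

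$$\bar\gamma_i=\begin{cases}(r+i)\bar h_0,&x\ge a_i,\\ i\,\bar h_1,&x<a_i.\end{cases}$$

Then $\bar h_0\le\bar\gamma_i\le(r+i)\bar h_0$, so the points move downward, and $\kappa$ is again unchanged. With $\bar\gamma_0=0$, the density is

$$\prod_i\bar\gamma_i(z_i)\exp\Big(-\int_{z_i}^{\sup I}(\bar\gamma_i-\bar\gamma_{i-1})\Big)=\prod_ip_0(z_i)\,e^{-v_i(z_i)}.$$

Here $\bar\gamma_i/p_0$ is read as $(r+i)/F_0$ or $i\ell/F_1$, and $v_i$ is locally absolutely continuous. This completes (i) and proves (ii).

Differentiation gives, almost everywhere,

$$u_i'=\begin{cases}0,&x<b_{i+1},\\-\xi_i,&b_{i+1}<x<b_i,\\-1_J,&x>b_i,\end{cases}\qquad v_i'=\begin{cases}-1_J,&x<a_i,\\-\eta_i,&a_i<x<a_{i-1},\\0,&x>a_{i-1}.\end{cases}$$

Both derivatives are non-positive by (5). The logarithm of $d\nu_1/d\nu_0$ is $\sum_i\chi_i(z_i)$, where $\chi_i=\log\ell+u_i+v_i$, so that

$$\chi_i'=1_J+u_i'+v_i'.$$

Outside $J_i$, one of $u_i',v_i'$ equals $-1_J$, and $\chi_i'\le0$. On $J_i$, (5) gives $\chi_i'=1-\xi_i^+-\eta_i^+$. Therefore $\psi_i'=(\chi_i')^+$, and $R_i=\psi_i-\chi_i$ is non-decreasing.

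It remains to see that $\chi_i'\ge0$ outside $(b_{i+1},a_{i-1})$. If $x>a_{i-1}$, then $v_i'=0$, and only the case $u_i'=-\xi_i$ needs attention. In that case $a_{i-1}<x<b_i$, so $x\in J$, and (5) and (6) give $\xi_i\le\xi_{i-1}+1\le1$. Likewise, if $x<b_{i+1}$, then $u_i'=0$. In the case $v_i'=-\eta_i$ we then have $a_i<x<b_{i+1}$, so $x\in J$ and $\eta_i\le\eta_{i+1}+1\le1$. □

The next step uses the Holley-Preston inequality ([12]; see also [10], Sect. 2). Let $g$ and $g'$ be probability densities with respect to a product of $\sigma$-finite measures on $\mathbb R$, and suppose that

$$g(z)\,g'(z')\le g(z\wedge z')\,g'(z\vee z')\qquad\forall z,z'.\tag{7}$$

Then every bounded non-decreasing Borel function has an expectation under $g'$ at least as large as under $g$.

**Lemma 3.** *For every non-decreasing Borel $\varphi:W^\circ\to[0,1]$ and every $t>0$, there is $c\in[-\infty,\infty]$ with*

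$$(\nu_1-t\nu_0)(\varphi)\le(\nu_1-t\nu_0)(T\ge c).$$

*Proof.* We first replace $\varphi$ by a monotone function of $\kappa$. By sorting its arguments, we may regard $\varphi$ as a non-decreasing function on $I^m$.

Each fiber $\{\kappa=\zeta\}\subset I^m$ is a product of points and intervals. Let $\omega_\zeta$ be the product of unit masses at the points and Lebesgue measures on the intervals. Since $T$ is constant on fibers, the conditional laws of $\nu_0$ and $\nu_1$ given $\kappa=\zeta$ are the normalizations of $f\omega_\zeta$ and $fe^{-R}\omega_\zeta$. We use these versions on the Borel set $C$ of those $\zeta$ for which both total masses are finite and positive. The set $W'=W^\circ\cap\{\kappa\in C\}$ has full measure under both $\nu_j$. Put

$$\bar\varphi(\zeta)=\nu_0(\varphi\mid\kappa=\zeta),\qquad\zeta\in C.$$

The set $W^\circ$ is closed under $\wedge$ and $\vee$. By Lemma 2(ii), therefore,

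$$f(z)f(z')\le f(z\wedge z')f(z\vee z').$$

Moreover, $\kappa$ commutes with $\wedge$ and $\vee$. This has two consequences.

- For $\zeta\le\zeta'$ in $C$, (7) holds for the normalizations of $f1_{\{\kappa=\zeta\}}$ and $f1_{\{\kappa=\zeta'\}}$. As reference measure we take, in each coordinate, the sum of the corresponding factors of $\omega_\zeta$ and $\omega_{\zeta'}$. Hence $\bar\varphi$ is non-decreasing on $C$.
- On a single fiber, (7) holds for the normalizations of $fe^{-R}$ and $f$, because $R$ is non-decreasing. Hence $\nu_1(\varphi\mid\kappa=\zeta)\le\bar\varphi(\zeta)$.

It follows that $(\nu_1-t\nu_0)(\varphi)\le(\nu_1-t\nu_0)(\bar\varphi\circ\kappa)$. The right side is an average over level sets. So for some $u$, the set $S=\{z\in W'\mid\bar\varphi(\kappa(z))>u\}$ satisfies

$$(\nu_1-t\nu_0)(\varphi)\le(\nu_1-t\nu_0)(S).$$

The essential point is that

$$R(z)\ge R(z')\qquad\text{for all }z\in S,\ z'\in W'\setminus S.\tag{8}$$

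Suppose not. Then $R_i(z_i)<R_i(z_i')$ for some $i$. By Lemma 2(iii), there is an $x$ with

$$z_i<x<z_i'\qquad\text{and}\qquad b_{i+1}<x<a_{i-1}.$$

For $l<i$ we have $z_l<x<a_l$, so $\kappa_l(z_l)$ is the smallest value of $\kappa_l$. For $l>i$ we have $z_l'>x>b_l$, so $\kappa_l(z'_l)$ is the largest value of $\kappa_l$. Also $\kappa_i(z_i)\le\kappa_i(z_i')$. Thus $\kappa(z)\le\kappa(z')$, which forces $z'\in S$. This contradiction proves (8).

If $S$ is empty or equal to $W'$, take $c=\infty$ or $c=-\infty$. Otherwise $R_*=\inf_SR$ is finite by (8), and we take $c=R_*+\log t$. On $S\cap\{T<c\}$ we have $T-R<\log t$. On $(W'\setminus S)\cap\{T\ge c\}$ we have $T-R\ge\log t$, again by (8). Since $d\nu_1/d\nu_0=e^{T-R}$, passing from $S$ to $\{T\ge c\}$ cannot decrease $\nu_1-t\nu_0$. □

*Proof of the Theorem.* Fix $t$, and take a minimizing set from Proposition 1. Compose its indicator with the map which returns the spread atoms to $x_\pm$. This gives a non-decreasing function $\varphi$ on $W^\circ$. By Lemmas 2 and 3, for some $c=c_t$,

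$$1-V(t)=(\mu_1-t\mu_0)(\varphi)\le(\nu_1-t\nu_0)(\varphi)\le(\nu_1-t\nu_0)(T\ge c)=(\mu_1-t\mu_0)(T\ge c).$$

Every set $\{T\ge c\}$ is increasing, so Proposition 1 and (3) give (i).

Lemma 1, applied to $A_t=\{T\ge c_t\}$, gives a ratio $\pi$ which is a non-decreasing function of $T$. At each level there is a Neyman-Pearson test which mixes the indicators of $\{\pi>t\}$ and $\{\pi\ge t\}$ for some $t$. This proves (ii). □

For example, take $P_0=N(-\Delta,1)$ and $P_1=N(\Delta,1)$, and let $h$ be the standard normal hazard rate. On the scale of the observations, the window $J_i$ consists of the $y$ with

$$\frac{h(y-\Delta)}{h(y+\Delta)}<\frac{m+1-i}{n+1-i},\qquad\frac{h(-y-\Delta)}{h(-y+\Delta)}<\frac{i}{r+i}.$$

In this example, if $m\ge2$, no trimmed mean test $S=\{\sum z_i\ge c\}$ with finite $c$ minimizes any $t$-risk. Indeed, $\rho$ increases from 0 to 1. So in the coupling of Lemma 2, if $z_m$ is large and the other coordinates lie below $b_m$, then $z_m'$ exceeds $z_m$ by an amount depending only on $z_m$. Hence $z\notin S$ and $z'\in S$ with positive probability. This gives $\nu_1(S)>\mu_1(S)$, and Lemma 3 produces a strictly better test.

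## 4. The Application to Special Capacities and Confidence Limits

The clean observations need not follow $P_j$ exactly. Bednarski [2] and Buja [4] consider the *special capacities*

$$v_j(A)=f_j(P_j(A))\quad(A\ne\emptyset),\qquad v_j(\emptyset)=0,$$

where now $f_j:[0,1]\to[0,1]$ is concave and continuous with $f_j(1)=1$. Huber's neighborhoods arise from $f_j(u)=((1-\varepsilon_j)u+\varepsilon_j+\delta_j)\wedge1$. By [4], any two special capacities have a least favorable pair $P_0^*,P_1^*$, with some ratio $\pi^*$.

**Proposition 2.** *Suppose that under hypothesis $j$ the clean observations are independent, with laws dominated setwise by $v_j$, and that up to $k_j$ of them are then replaced.*

(i) *The least favorable pair of Proposition 1 for $P_0^*,P_1^*$, with $s=\log\pi^*$, remains least favorable for these larger hypotheses.*

(ii) *If $P_0,P_1$ satisfy the assumptions of the Theorem and $v_0,v_1$ define disjoint Huber neighborhoods, then $P_0^*,P_1^*$ satisfy these assumptions too. Minimax tests for the combined model are then obtained from the statistic (4) computed for $P_0^*,P_1^*$.*

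*Proof.* Among the laws below $v_0$, the variable $\pi^*$ is stochastically largest under $P_0^*$. Among those below $v_1$, it is stochastically smallest under $P_1^*$. Order statistics are monotone functions of the sample. Hence the largest error probabilities (3) of an increasing set are unchanged when the hypotheses are enlarged. This proves (i), and it applies equally to the ratio given by the Theorem.

For (ii), we use the result of Huber [8] and Rieder [14] that $\log\pi^*$ can be taken to be a constant plus $s$ censored to an interval. In particular $0<\pi^*<\infty$. After a shift by that constant, the interval $J^*$ of the new pair lies in $J$. On it, least favorability gives

$$G_0^*=(1-\varepsilon_0)G_0+\varepsilon_0+\delta_0,\qquad F_1^*=(1-\varepsilon_1)F_1+\varepsilon_1+\delta_1.$$

So densities exist on $J^*$, and up to positive constant factors

$$\frac{\rho^*}{\rho}=\frac{1-\varepsilon_0+(\varepsilon_0+\delta_0)/G_0}{1-\varepsilon_1-\delta_1/G_1},\qquad\frac{\sigma^*}{\sigma}=\frac{1-\varepsilon_1+(\varepsilon_1+\delta_1)/F_1}{1-\varepsilon_0-\delta_0/F_0}.$$

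The first quotient is non-decreasing and the second is non-increasing, so (M) is inherited. □

Since the tests are monotone, we can turn them into estimators by Huber's method [8]. Let the clean observations have density $f(\cdot-\theta)$, where $f$ is positive, symmetric and log-concave. Allow $k$ replacements, with $1\le k<n/2$. For fixed $\Delta>0$, the risk of a possibly randomized estimator $\hat\theta$ is

$$\sup_{\theta,Q}\ \max\{Q(\hat\theta>\theta+\Delta),\ Q(\hat\theta<\theta-\Delta)\},$$

where $Q$ ranges over the replacement neighborhood at $\theta$.

Let $P_0,P_1$ be the laws with $\theta=-\Delta$ and $\theta=\Delta$, and put $k_0=k_1=k$. The function $s(y)=\log[f(y-\Delta)/f(y+\Delta)]$ is continuous and non-decreasing. Condition (M) holds for every $\Delta$ in the following cases, where symmetry gives $\sigma(x)=\rho(-x)$:

- for the normal density, by Sect. 3;
- for the logistic density with distribution function $L$, since $\rho(s(y))=L(y-\Delta)/L(y+\Delta)$ is increasing;
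- for the Laplace density, since $\rho(s(y))=1/(2e^{\Delta-y}-1)$ for $|y|<\Delta$.

**Proposition 3.** *In this location model assume* (M)*, and put $\alpha=V(1)/2$. Every estimator has risk at least $\alpha$. If $\alpha<1/2$, let $c$ be a minimizing critical value in the Theorem for $t=1$, and define*

$$\theta_+(y)=\sup\Big\{\theta\ \Big|\ \sum_{i=1}^{n-2k}\psi_i\big(s(y_{(k+i)}-\theta)\big)\ge c\Big\},\qquad\theta_-(y)=-\theta_+(-y),$$

*where $y_{(1)}\le\dots\le y_{(n)}$ is the ordered sample. The estimator which chooses $\theta_+$ or $\theta_-$ with probability $1/2$ each, independently of the data, has risk exactly $\alpha$.*

*Proof.* Suppose $\hat\theta$ has risk $\alpha'$. The test which rejects when $\hat\theta>0$ errs with probability at most $\alpha'$ at $\theta=-\Delta$ and at every $\theta>\Delta$. As $\theta\downarrow\Delta$, the clean laws converge in total variation, and so do their images under any fixed replacement rule. The bound therefore holds at $\theta=\Delta$ as well, and $2\alpha'\ge V(1)$.

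Now let $\alpha<1/2$. The set $A=\{T\ge c\}\subset\mathbb R^n$ is closed and increasing, and it is neither empty nor the whole space. Hence $\theta_+$ is finite, and $\theta_+(y)\ge\theta$ exactly when $y-\theta\in A$. At true parameter $\theta$ this gives

$$Q(\theta_+>\theta+\Delta)\le w_0(A),\qquad Q(\theta_+<\theta-\Delta)\le w_1(A^c).$$

By symmetry, the same bounds hold for $\theta_-$ with their right sides interchanged. Their average is $\alpha$. □

Two limitations remain. Without (M), Proposition 1 still identifies the minimax tests as solutions of a monotone problem between two simple hypotheses, but we have no closed form for them. This includes all cases in which $s$ has an atom strictly between its extreme values. Also, although the statistic (4) and the minimax risks are explicit and involve no topology on $Y$, we obtain the least favorable pair itself only through Buja's change of topology. We have not constructed the adversary's optimal replacement rule.
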